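# THE NUMBER OF REDUNDANT CONSTRAINTS NEEDED TO IMPROVE AN EXACT PENALTY FUNCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The exponential penalty function studied by Hartman is locally exact at a nondegenerate solution once its parameter k passes a critical value. We ask what can be gained by adding twice continuously differentiable redundant constraints, chosen independently of the objective, each with a nonnegative multiplier. For a nondegenerate Gaussian quadratic program in m nonnegative variables, the critical value tends to 2. With constraints whose Hessians at the solution are copositive, lowering it to a fixed number between √2 and 2 takes exp(Θ(m²)) of them, and no number suffices below √2. For quadratic programs in m nonnegative variables with zero gradient at the solution x = 0, no restriction on the Hessians of the added constraints is needed. To treat all such programs with a fixed relative second order margin ε takes no added constraints if ε ≥ 1/2, and exp(Θ(m²)) if 0 < ε < 1/2.

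## TABLE OF CONTENTS

I. Introduction
II. The Enlarged Penalty Function
III. Copositive Matrices
IV. The Lower Bound
V. Two Test Problems
VI. Conclusions and Extensions
References

## I. Introduction.

The Lagrangian of a nonconcave program usually has no saddlepoint at the solution. Gould and Howe [9] showed that a local saddlepoint appears when each constraint is passed through a sufficiently steep exponential, provided that second order sufficiency and strict complementarity hold. Hartman [10] based a multiplier method on this function. (For its later theory on concave programs see Tseng and Bertsekas [16].) His case for the method is that the function is as smooth as the data and that a moderate steepness k is enough, since a large k makes the unconstrained problems difficult. One would therefore like to reduce the necessary k, and to dispense with strict complementarity, without losing smoothness.

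The classical way to strengthen a Lagrangian is to add redundant constraints, such as products of the given ones (Shor [15]). This leads to copositive matrices; see Bomze [6]. For up to four nonnegative variables, the pairwise products do all that copositive matrices can do (Diananda [7]). For five or more, no semidefinite description of the copositive cone exists (Bodirsky, Kummer and Thom [5]). The latter result concerns exact descriptions, and gives no bound for problems which satisfy their optimality conditions with a fixed margin.

The closest quantitative result is due to Bandeira, Kunisky and Wein [3]. For a Gaussian quadratic form on the nonnegative part of the unit sphere in m dimensions, they proved that the pairwise products give asymptotically no improvement on the largest eigenvalue. In a related problem for a different cone, Aubrun and Szarek [2] showed that detecting robust entanglement in matrices of order m takes at least exp(c m^{3/2}/log m) positive maps.

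We show that the failure found in [3] persists for every list of up to exp(cm²) copositive inequalities fixed in advance, and that the order m² is the true one. The bound applies to any randomly oriented Hessian of bounded norm in which a fixed fraction of the eigenvalues have the wrong sign by a fixed amount.

Two consequences are drawn for Hartman's function. On a nondegenerate Gaussian program, lowering the critical k by a fixed amount takes exp(Ω(m²)) redundant constraints with copositive Hessians. On degenerate quadratic programs, with arbitrary twice continuously differentiable redundant constraints, the number required jumps from zero to exp(Θ(m²)) when the relative second order margin falls below 1/2. Throughout, exactness is local, and the added constraints may depend on the feasible region but not on the objective.

## II. The Enlarged Penalty Function.

We consider the programs

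$$\text{(QP)}\qquad \text{maximize}\quad f(x)=\tfrac12x^TWx-\delta\,\mathbf 1^Tx\qquad\text{subject to}\quad x\in E^m_+ . \tag{1}$$

Here $W$ is symmetric, $\delta\ge0$, $\mathbf 1$ is the vector of ones, and $E^m_+$ is the nonnegative orthant of Euclidean space $E^m$. The Kuhn-Tucker conditions hold at $x^*=0$ with $\lambda^*=\delta\mathbf 1$.

We write $\langle A,B\rangle=\operatorname{tr}A^TB$ and $J=\mathbf 1\mathbf 1^T$. The operator norm is $\|A\|$, the Frobenius norm is $\|A\|_F$, and $A\succeq B$ means that $A-B$ is positive semidefinite. A symmetric matrix $C$ is *copositive* if $z^TCz\ge0$ for all $z\ge0$.

### a) The exponential function.

For (1), the function of [10] is

$$P(x,k,\lambda)=f(x)-(1/k)\sum_{i=1}^m\lambda_i[\exp(-kx_i)-1],\qquad k>0,\quad\lambda\in E^m_+ . \tag{2}$$

If $\delta>0$, the origin is a strict local solution and satisfies all the hypotheses A1–A5 of [10]. The theorem of Gould and Howe then takes the following form.

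**Theorem 1.** If $k\delta$ exceeds the largest eigenvalue of $W$, the origin is an isolated unconstrained local maximizer of $P(x,k,\lambda^*)$.

Indeed, the gradient at the origin is zero and the Hessian is $-H$, where

$$H=k\delta I-W. \tag{3}$$

### b) Redundant constraints.

A *term* is a twice continuously differentiable function $\phi$ on $E^m$ which is nonnegative on $E^m_+$. A redundant constraint $h(x)\le0$ supplies the term $-h$, or the term $-(1/k)[\exp(kh)-1]$ if it is treated as in (2). Given a list of $N$ terms, put

$$\tilde P(x,k,\lambda,\mu)=P(x,k,\lambda)+\sum_{j=1}^N\mu_j\phi_j(x),\qquad\mu\in E^N_+ . \tag{4}$$

The list may depend on $m$, $k$ and $\delta$, but not on $W$. The multipliers may depend on everything and may be arbitrarily large.

We call (4) *exact* if it has a local saddlepoint at $x=0$. This means that for some $(\lambda,\mu)\ge0$ the origin is an unconstrained local maximizer of $\tilde P$, and $\mu_j\phi_j(0)=0$ for all $j$. A term with $\phi_j(0)>0$ is of no use, so we assume $\phi_j(0)=0$. Then $\nabla\phi_j(0)\ge0$.

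A term is *copositive* if its Hessian at the origin is copositive. Every quadratic term has this property. So does every term with zero gradient at the origin, in particular every product of two or more terms. When $\delta>0$ some such restriction is necessary, since an added term could otherwise be an exponential with a larger $k$. When $\delta=0$ we impose none.

### c) Recognizing exactness.

**Lemma 2.** Fix a list of $N$ terms, and suppose either that all are copositive or that $\delta=0$. There are copositive matrices $C_1,\dots,C_N$, independent of $W$, such that exactness of (4) implies

$$H\succeq\sum_{j=1}^N\mu_jC_j\qquad\text{for some }\mu\ge0. \tag{5}$$

**Proof.** Let $C_j=\nabla^2\phi_j(0)$ if this matrix is copositive, and let $C_j=0$ otherwise. At a local maximum,

$$\lambda+\sum_j\mu_j\nabla\phi_j(0)=\delta\mathbf 1,\qquad k\operatorname{Diag}(\lambda)-W\succeq\sum_j\mu_j\nabla^2\phi_j(0).$$

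All the vectors in the first relation are nonnegative, so $\lambda\le\delta\mathbf 1$. If $\delta=0$, each term with $\mu_j>0$ has zero gradient and is therefore copositive. In either case the second relation gives (5). □

Say that a symmetric matrix $H\neq0$ has *margin* $\varepsilon$ if $z^THz\ge\varepsilon\|H\|\,|z|^2$ for all $z\ge0$.

**Lemma 3.** For $0<\varepsilon\le1$ there is a list of at most $(1+6/\varepsilon)^{m(m+1)/2}$ quadratic terms which makes (4) exact whenever the matrix (3) has margin $\varepsilon$.

**Proof.** Among the matrices of norm one and margin $\varepsilon$, choose a maximal set $H_1,\dots,H_N$ whose mutual distances in operator norm exceed $\varepsilon/3$. Comparison of volumes gives the bound on $N$. Put $\phi_j(x)=\frac12x^T(H_j-\varepsilon I)x$.

Given $H$, choose $H_j$ within $\varepsilon/3$ of $H/\|H\|$. Take $\lambda=\delta\mathbf 1$, $\mu_j=\|H\|$, and all other $\mu_i=0$. At the origin, (4) then has zero gradient and Hessian at most $-\frac23\varepsilon\|H\|I$. □

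The next two sections show that the order of the exponent in this enumeration cannot be reduced.

## III. Copositive Matrices.

We measure a copositive matrix by

$$s(C)=\langle C,I+J\rangle=\operatorname{tr}C+\mathbf 1^TC\mathbf 1 .$$

Both summands are nonnegative. Copositivity will be used through the inequality $\langle C,\mathbb E\,xx^T\rangle\ge0$, valid for every random vector $x\ge0$ with finite second moments. Write $|C|=(C^2)^{1/2}$.

The first lemma uses Krivine's device [11] of correcting a sign rounding in advance by a sine.

**Lemma 4.** If $C$ is copositive, then $\operatorname{tr}|C|\le5s(C)$. Consequently $|\langle C,Y\rangle|\le5s(C)\|Y\|$ for every $Y$.

**Proof.** Let $Y$ be symmetric with $\|Y\|\le1$, and let $Y_0$ be its off-diagonal part, so that $\|Y_0\|\le2$. Let $Z$ have entries $\sin(\pi(Y_0)_{ij}/8)$. The operator norm is submultiplicative for entrywise products, so the power series of the sine gives $\|Z\|\le\sinh(\pi/4)<1$.

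Thus $I+Z$ is the covariance of a centered Gaussian vector. Its vector of signs $\sigma$ has mean zero, and the identity $\mathbb E\,\sigma_i\sigma_j=(2/\pi)\arcsin Z_{ij}$ for $i\ne j$ gives $\mathbb E\,\sigma\sigma^T=I+Y_0/4$. Taking $x=\mathbf 1+\sigma$, we get $\langle C,Y_0\rangle\ge-4s(C)$.

The diagonal of $Y$ contributes at least $-\operatorname{tr}C$. Hence $\langle C,Y\rangle\ge-5s(C)$. Now choose $Y$ with $\langle C,Y\rangle=-\operatorname{tr}|C|$. □

The next lemma treats perturbations of the identity which need not be small in norm, but which move each coordinate only slightly.

**Lemma 5.** Given $\eta>0$ and $b\ge1$, there is $\rho>0$, independent of $m$, with the following property. If $M$ is an $m\times m$ matrix with $\|M\|\le b$ and all rows of length at most $\rho$, then

$$\langle C,(I+M)(I+M)^T\rangle\ge-\eta\,s(C)$$

for every copositive $C$.

**Proof.** Define $\tau>0$ by $9\tau^2=\eta/2$, and let $\xi_1,\dots,\xi_m$ be independent standard Gaussians. Choose a Lipschitz function $h\ge-\tau$ with $\mathbb E\,h(\xi_1)=0$ and $\mathbb E\,h(\xi_1)^2=1$. Such a function is obtained by centering and normalizing $(t-t_0)_+$ for large $t_0$, because

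$$\big(\mathbb E(\xi_1-t_0)_+\big)^2\le\Pr(\xi_1>t_0)\;\mathbb E(\xi_1-t_0)_+^2 .$$

Its Lipschitz constant $\ell$ depends only on $\eta$. Put

$$z_i=h(\xi_i),\qquad y=(I+M)z,\qquad w_i=\big(-(Mz)_i-\tau\big)_+ .$$

Then $y$ has mean zero and covariance $(I+M)(I+M)^T$, and $y_i+w_i\ge-2\tau$. Also $\mathbb E(Mz)_i^2\le\rho^2$, so $\mathbb E\,w_i\le\rho$. If $\rho\le\tau$, it follows that

$$x=3\tau\mathbf 1+y+w-\mathbb E\,w\ \ge\ 0 .$$

We next bound the covariance of the correction $w$. Let $v$ be a unit vector. The gradient of $v^Tw$ with respect to $\xi$ is almost everywhere $-\operatorname{Diag}(h'(\xi))M^T\tilde v$, where $\tilde v_i=v_i$ if $(Mz)_i<-\tau$ and $\tilde v_i=0$ otherwise. The Gaussian Poincaré inequality $\operatorname{Var}F\le\mathbb E|\nabla F|^2$ and Chebyshev's inequality give

$$\operatorname{Var}(v^Tw)\le\ell^2b^2\sum_iv_i^2\Pr\big((Mz)_i<-\tau\big)\le\theta^2,\qquad\theta=\ell b\rho/\tau .$$

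Since $\operatorname{Var}(v^Ty)\le(1+b)^2$, we obtain

$$\mathbb E\,xx^T=(\eta/2)J+(I+M)(I+M)^T+\Delta,\qquad\|\Delta\|\le2(1+b)\theta+\theta^2 . \tag{6}$$

Choose $\rho\le\tau$ so small that the last bound is at most $\eta/10$. The inner product of $C$ with the left side of (6) is nonnegative. The first term on the right contributes at most $\eta s(C)/2$, and by Lemma 4 so does the last. □

Call a symmetric matrix $\Gamma$ *$(\beta,\rho)$-regular* if each principal submatrix $\Gamma_T$ of order at most $\beta m$ satisfies $\|\Gamma_T-I\|\le\rho$.

A copositive matrix with $s(C)=m$ can have Frobenius norm of order $m$. We now show that, when it is tested against regular positive semidefinite matrices, only a part of norm $O(\sqrt m)$ can make the result appreciably negative. This saving is the source of the exponent $m^2$. The splitting into a structured part and a remainder is in the spirit of Frieze and Kannan [8].

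**Lemma 6.** Given $\eta>0$ and $\kappa\ge1$, there is $\rho\in(0,\eta/5]$ such that for each $\beta>0$ there is a constant $\Lambda$, independent of $m$, with the following property. For every copositive $C$ with $s(C)=m$ there is a symmetric $B$ with $\|B\|_F^2\le\Lambda m$ such that

$$\langle C,\Gamma\rangle\ge\langle B,\Gamma-I\rangle-\eta m \tag{7}$$

for all $(\beta,\rho)$-regular $\Gamma$ with $0\preceq\Gamma\preceq\kappa I$.

**Proof.** Let $b=1+\sqrt\kappa$, take $\rho\le\eta/5$ from Lemma 5, and put $\omega=5b^2/(\beta\rho^2)$.

Let $T=\{i:|C|_{ii}>5/\beta\}$. By Lemma 4, $T$ has at most $\beta m$ elements. Let $A$ be $|C|$ with the rows and columns in $T$ replaced by zeros. Let $F$ be the orthogonal projection onto the span of the eigenvectors of $A$ with eigenvalues above $\omega$. Since $F\preceq A/\omega$, the coordinate vectors satisfy

$$Fe_i=0\quad(i\in T),\qquad|Fe_i|^2=F_{ii}\le\rho^2/b^2\quad(i\notin T). \tag{8}$$

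Let $V$ be the sum of $F$ and the projection onto the coordinates in $T$, and let $Q=I-V$. Then $V$ and $Q$ are orthogonal projections, and $Q|C|Q=QAQ\preceq\omega I$. Define

$$B=C-VCV=CQ+QCV .$$

We have

$$\|B\|_F\le2\|CQ\|_F=2\big\||C|Q\big\|_F\le2\big\||C|^{1/2}\big\|_F\,\big\||C|^{1/2}Q\big\|\le2\sqrt{5m\omega},$$

so we may take $\Lambda=20\omega$.

Now let $\Gamma$ be as in the statement, and put $\Omega=V\Gamma V+Q$. Since $\operatorname{tr}B=\langle C,Q\rangle$,

$$\langle C,\Gamma\rangle=\langle B,\Gamma-I\rangle+\langle C,\Omega\rangle . \tag{9}$$

It remains to factor $\Omega$ as Lemma 5 requires.

Regard $(\Gamma_T)^{1/2}$ as an $m\times m$ matrix by filling in zeros. The two families $\{\Omega^{1/2}e_i\}_{i\in T}$ and $\{(\Gamma_T)^{1/2}e_i\}_{i\in T}$ lie in the range of $V$ and have the same Gram matrix $\Gamma_T$. Hence some orthogonal matrix $O$ carries the first family to the second and is the identity on the range of $Q$. Define $M$ by $I+M^T=O\Omega^{1/2}$. Then

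$$(I+M)(I+M)^T=\Omega,\qquad\|M\|\le b,\qquad M^TQ=0 .$$

For $i\in T$, regularity gives

$$|M^Te_i|\le\|(\Gamma_T)^{1/2}-I\|\le\|\Gamma_T-I\|\le\rho,$$

where the norms are taken on the coordinates in $T$. For $i\notin T$ we have $M^Te_i=M^TFe_i$, which has length at most $\rho$ by (8). Lemma 5 therefore gives $\langle C,\Omega\rangle\ge-\eta m$, and (7) follows from (9). □

## IV. The Lower Bound.

Let $U$ be uniformly distributed on the rotation group $SO(m)$, $m\ge3$. We use the following concentration inequality (see [12, Chapter 5]). There is an absolute constant $c_0>0$ such that, if $\psi$ has Lipschitz constant $\ell$ in the Frobenius norm, then

$$\Pr\big(|\psi(U)-\mathbb E\,\psi(U)|\ge t\big)\le2\exp(-c_0mt^2/\ell^2). \tag{10}$$

We also use the fact that, for $0<\zeta\le1$, the unit sphere of an $r$-dimensional Euclidean space has a $\zeta$-net of at most $(3/\zeta)^r$ points.

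**Lemma 7.** Given $\eta>0$ and $\kappa\ge1$, there are positive $\beta,c_1,c_2$ with the following property. Let $\Gamma=U\Gamma_0U^T$, where $0\preceq\Gamma_0\preceq\kappa I$ and $\operatorname{tr}\Gamma_0=m$. There is an event $\mathcal G$ of probability at least $1-2\exp(-c_1m)$ on which $\Gamma$ is $(\beta,\eta/5)$-regular, and such that for each fixed copositive $C$,

$$\Pr\big(\mathcal G\text{ and }\langle C,\Gamma\rangle<-2\eta\,s(C)\big)\le2\exp(-c_2m^2). \tag{11}$$

**Proof.** We have $\mathbb E\,\Gamma=I$, and the function $U\mapsto\langle B,U\Gamma_0U^T\rangle$ has Lipschitz constant $2\kappa\|B\|_F$. By (10),

$$\Pr\big(|\langle B,\Gamma-I\rangle|\ge t\big)\le2\exp\!\Big(-\frac{c_0mt^2}{4\kappa^2\|B\|_F^2}\Big). \tag{12}$$

Take $\rho$ from Lemma 6, and let $\mathcal G$ be the event that $\Gamma$ is $(\beta,\rho)$-regular. Its probability is estimated by the usual net argument [4]. For each set $T$ of $\lfloor\beta m\rfloor$ coordinates, choose a $\frac14$-net of the unit vectors supported on $T$. The norm $\|\Gamma_T-I\|$ is at most twice the maximum of $|v^T(\Gamma-I)v|$ over this net. There are at most $(12e/\beta)^{\beta m}$ net vectors in all. Apply (12) with $B=vv^T$ and $t=\rho/2$. If $\beta$ is small enough in terms of $\rho$ and $\kappa$, a union bound gives the stated probability.

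For (11), the case $s(C)=0$ is trivial, since then $C=0$ by Lemma 4. Otherwise scale $C$ so that $s(C)=m$, and take $B$ from Lemma 6. This matrix does not depend on $\Gamma$. By (7), the event in (11) implies $\langle B,\Gamma-I\rangle<-\eta m$. Now (12) gives (11) with $c_2=c_0\eta^2/(4\kappa^2\Lambda)$. □

The exceptional event of probability $2\exp(-c_1m)$ is the same for all $C$, so it is counted only once in a union bound. This allows whole families of matrices to be treated together. A *block of order $r$* is a family

$$C(u)=\sum_{p,q=1}^ru_pu_qC_{pq},\qquad u\in E^r,$$

all of whose members are copositive. The nonnegative multiples of one copositive matrix form a block of order one.

**Theorem 8.** Given $\alpha,\gamma\in(0,1]$ and $R\ge1$, there are $c>0$ and $m_0$ such that the following holds for $m\ge m_0$. Let $D$ be a fixed symmetric matrix with $\|D\|\le R$ and at least $\alpha m$ eigenvalues at or below $-\gamma$. Put $H=UDU^T$. Let $\mathcal C$ consist of

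i) at most $\exp(cm^2)$ fixed blocks, each of order at most $cm^2$, and

ii) all copositive matrices supported on a principal submatrix of order at most $cm$.

Then with probability at least $1-\exp(-cm)$ there is $X\succeq0$ with

$$\langle H,X\rangle<0\qquad\text{and}\qquad\langle C,X\rangle\ge0\quad\text{for all }C\in\mathcal C . \tag{13}$$

In that event, (5) cannot hold with matrices $C_j\in\mathcal C$.

**Proof.** Put $\eta=\gamma/(8R)$, $\kappa=1/\alpha$ and $d=\lceil\alpha m\rceil$. Let $\Pi_0$ be the projection onto the span of $d$ orthonormal eigenvectors of $D$ with eigenvalues at most $-\gamma$. Apply Lemma 7 with $\Gamma_0=(m/d)\Pi_0$, and set

$$X=\Gamma+3\eta(I+J).$$

Then $X\succeq0$ and $\langle H,X\rangle\le-\gamma m+6\eta Rm<0$. It remains to show that $\langle C,\Gamma\rangle\ge-3\eta s(C)$ for all $C\in\mathcal C$.

Take $c\le\beta$. If $C$ is of type ii), then on $\mathcal G$ regularity and Lemma 4 give $\langle C,\Gamma\rangle\ge\operatorname{tr}C-\eta s(C)\ge-\eta s(C)$.

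For a block, $s(C(u))$ is a positive semidefinite quadratic form in $u$. By Lemma 4, the quadratic form $q(u)=\langle C(u),\Gamma\rangle$ satisfies $|q(u)|\le5\kappa\,s(C(u))$. Both forms therefore pass to the quotient by the kernel of the first, on which $s(C(u))^{1/2}$ is a Euclidean norm.

Choose a $\zeta$-net of the unit sphere of this norm, with $\zeta=\eta/(10\kappa)$. The net does not depend on $\Gamma$. Between unit vectors at distance at most $\zeta$, the value of $q$ changes by at most $10\kappa\zeta=\eta$. It is thus enough that $q\ge-2\eta$ on the net.

By Lemma 7, the total probability of failure is at most

$$2\exp(-c_1m)+2\exp(cm^2)\,(3/\zeta)^{cm^2}\exp(-c_2m^2).$$

This is at most $\exp(-cm)$ for small $c$ and large $m$. Finally, the inner product of (5) with $X$ contradicts (13). □

## V. Two Test Problems.

**Problem 1.**

$$\max\quad\tfrac12x^TWx-\mathbf 1^Tx\qquad\text{subject to}\quad x\ge0,$$

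where $W=(G+G^T)/\sqrt{2m}$ and $G$ has independent standard Gaussian entries.

The origin is a nondegenerate local solution with every multiplier equal to one. We use two known facts about $W$ as $m\to\infty$.

- The eigenvalue distribution tends in probability to the semicircle law on $[-2,2]$, and the extreme eigenvalues tend to $\pm2$ (see [1]).
- By Montanari and Richard [13],

$$\max\{z^TWz:\ z\ge0,\ |z|=1\}\to\sqrt2\quad\text{in probability.} \tag{14}$$

**Theorem 9.** Fix $k>0$ and let $m\to\infty$ in Problem 1.

a) If $k>2$, the function (2) is exact, with no added terms, with probability tending to one.

b) If $k<2$, there is $c(k)>0$ such that, uniformly over all lists of at most $\exp(c(k)m^2)$ copositive terms, the probability that (4) is exact tends to zero.

c) If $k>\sqrt2$, there are a constant $c'(k)$ and a list of at most $\exp(c'(k)m^2)$ quadratic terms for which (4) is exact with probability tending to one.

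d) If $k<\sqrt2$, then with probability tending to one no list of copositive terms makes (4) exact, even if it is chosen with knowledge of $W$.

**Proof.** Here $H=kI-W$. Part a) follows from Theorem 1.

For b), put $\gamma=(2-k)/2$. There is $\alpha>0$ such that, with probability tending to one, $\|H\|\le5$ and $H$ has at least $\alpha m$ eigenvalues below $-\gamma$. The law of $H$ is invariant under rotations. We may therefore condition on its eigenvalues and apply Theorem 8 to the matrices of Lemma 2.

For c), by (14) the matrix $H$ has margin $(k-\sqrt2)/(2k+6)$ with probability tending to one. Apply Lemma 3.

For d), relation (5) would make $H$ copositive, which by (14) has probability tending to zero. □

The matrix $X$ in (13) also gives the extension of [3] mentioned in section I. For any copositive matrices $C_1,\dots,C_N$ fixed in advance, with $\log N=o(m^2)$,

$$\max\{\langle W,X\rangle:\ X\succeq0,\ \operatorname{tr}X=1,\ \langle C_j,X\rangle\ge0\ \text{for all }j\}\to2$$

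in probability. The theorem of [3] is the case of the inequalities $X_{ij}\ge0$.

In Problem 1 the origin is only a local solution, but this is not the cause of the difficulty. Replace $W$ in (1) by $W-aI$, with $\sqrt2<a<2$, and fix any $\delta>0$. By (14), the origin is then the unique global solution with probability tending to one. The same proof applies with $a+k\delta$ in place of $k$. Thus $\exp(o(m^2))$ copositive terms leave the critical value at $(2-a)/\delta$, while $\exp(O(m^2))$ terms suffice for any fixed $k>0$.

**Problem 2.**

$$\max\quad-\tfrac12x^THx\qquad\text{subject to}\quad x\ge0,$$

where $H$ is any symmetric matrix of margin $\varepsilon>0$.

This is (1) with $\delta=0$. The origin is the unique global solution and satisfies the second order sufficient condition on the critical cone $E^m_+$, but strict complementarity fails.

Let $N(m,\varepsilon)$ be the least $N$ for which a list of $N$ terms can be chosen for each $k$ so that, for every such $H$, the function (4) is exact for all sufficiently large $k$. The terms need not be copositive, and the required size of $k$ may depend on $H$.

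**Theorem 10.** If $\frac12\le\varepsilon\le1$, then $N(m,\varepsilon)=0$. If $0<\varepsilon<\frac12$, there is $c(\varepsilon)>0$ such that for all sufficiently large $m$,

$$\exp\big(c(\varepsilon)m^2\big)\le N(m,\varepsilon)\le(1+6/\varepsilon)^{m(m+1)/2}.$$

**Proof.** Let $\varepsilon\ge\frac12$, and scale $H$ to norm one. Then $A=I-H\succeq0$, and $z^TAz\le\frac12|z|^2$ for $z\ge0$. Splitting an arbitrary $z$ into its positive and negative parts gives

$$z^TAz\le2z_+^TAz_++2z_-^TAz_-\le|z|^2 .$$

So $H\succeq0$, and (2) is exact with $\lambda=0$.

Now let $\varepsilon<\frac12$. The upper bound is Lemma 3. For the lower bound, choose $\gamma,\zeta\in(0,1)$ with

$$(1+\gamma)(2^{-1/2}+2\zeta)^2\le1-\varepsilon, \tag{15}$$

and then $\alpha\in(0,\frac12)$ with $\alpha\log(3/\zeta)<c_0\zeta^2$. Let $\Pi_0$ be an orthogonal projection of rank $d=\lceil\alpha m\rceil$, and put

$$\Pi=U\Pi_0U^T,\qquad H=I-(1+\gamma)\Pi .$$

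Then $\|H\|=1$, and $H$ has $d$ eigenvalues equal to $-\gamma$.

We check the margin by the net argument familiar from Dvoretzky's theorem. For a fixed unit vector $u$, the function $U\mapsto|(Uu)_+|$ has Lipschitz constant one and mean at most $2^{-1/2}$. Apply (10) with $t=\zeta$ at each point of a $\zeta$-net of the unit sphere in the range of $\Pi_0$. By the choice of $\alpha$, with probability tending to one every unit vector $v$ in the range of $\Pi$ has $|v_+|\le2^{-1/2}+2\zeta$.

For a unit vector $z\ge0$, the length $|\Pi z|$ is the maximum of $v^Tz$ over these $v$, and $v^Tz\le|v_+|$. By (15), $H$ therefore has margin $\varepsilon$ with probability tending to one.

Take $c$ from Theorem 8 with $R=1$, and suppose that lists of at most $\exp(cm^2)$ terms are given for $k=1,2,\dots$. By Lemma 2 and Theorem 8, for each $k$ the probability of exactness is at most $\exp(-cm)$. By Fatou's lemma, the probability of exactness for all large $k$ is also at most $\exp(-cm)$. Hence for large $m$ there is an $H$ of margin $\varepsilon$ for which exactness fails at arbitrarily large $k$. □

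## VI. Conclusions and Extensions.

On Problem 1, Hartman's function with its $m$ multipliers has the same limiting critical parameter as any enlargement by $\exp(o(m^2))$ copositive terms. On Problem 2, removing strict complementarity costs nothing as long as the margin forces the objective to be concave. At every smaller fixed margin it costs $\exp(\Theta(m^2))$ smooth terms.

Theorem 8 covers more than the lists used in section V. The lower bounds remain true if one also allows any number of terms which each involve at most $cm$ variables (copositive ones when $\delta>0$), even if they are chosen after the objective is known. They also remain true for $\exp(cm^2)$ redundant matrix inequalities of order at most $cm^2$, whose entries are quadratic forms and whose multipliers are positive semidefinite matrices. Each such inequality supplies one block.

Two hypotheses are essential. The first is the second derivative. By a compactness argument, the single function $-\sum_i\min(x_i,0)^2$, with a large multiplier, makes Problem 2 exact. This is the mechanism of Rockafellar's once differentiable augmented Lagrangian [14].

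The second is that the list is prepared before the objective is seen, since the proof of Lemma 3 uses only one term for each problem. What the bounds say about a procedure which selects a short list from a description of the objective is that the description must be of order $m^2$ bits long. Otherwise the union of all the lists it could select would itself be too short.

We have not determined the best constants in the exponents. In particular, their behavior as $k$ approaches 2 in Theorem 9, or as $\varepsilon$ approaches 1/2 in Theorem 10, remains open.

## REFERENCES

[1] Anderson, G. W., A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices*, Cambridge University Press, 2010.

[2] Aubrun, G. and S. Szarek, "Dvoretzky's Theorem and the Complexity of Entanglement Detection," Discrete Analysis, 2017; arXiv:1510.00578.

[3] Bandeira, A. S., D. Kunisky and A. S. Wein, "Average-Case Integrality Gap for Non-Negative Principal Component Analysis," Proceedings of the Conference on Mathematical and Scientific Machine Learning, 2021.

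[4] Baraniuk, R., M. Davenport, R. DeVore and M. Wakin, "A Simple Proof of the Restricted Isometry Property for Random Matrices," Constructive Approximation, Vol. 28, 2008.

[5] Bodirsky, M., M. Kummer and A. Thom, "Spectrahedral Shadows and Completely Positive Maps on Real Closed Fields," arXiv preprint, 2022.

[6] Bomze, I. M., "Copositive Relaxation Beats Lagrangian Dual Bounds in Quadratically and Linearly Constrained Quadratic Optimization Problems," SIAM J. Optimization, Vol. 25, 2015.

[7] Diananda, P. H., "On Non-Negative Forms in Real Variables Some or All of Which Are Non-Negative," Proc. Cambridge Philosophical Society, Vol. 58, 1962.

[8] Frieze, A. and R. Kannan, "Quick Approximation to Matrices and Applications," Combinatorica, Vol. 19, 1999.

[9] Gould, F. J. and S. Howe, "A New Result on Interpreting Lagrange Multipliers as Dual Variables," University of North Carolina Institute of Statistics, Mimeo Series No. 738, January 1971.

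[10] Hartman, J. K., "Iterative Determination of Parameters for an Exact Penalty Function," Naval Postgraduate School Report NPS55Hh71121A, December 1971.

[11] Krivine, J.-L., "Constantes de Grothendieck et fonctions de type positif sur les sphères," Advances in Mathematics, Vol. 31, 1979.

[12] Meckes, E. S., *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.

[13] Montanari, A. and E. Richard, "Non-Negative Principal Component Analysis: Message Passing Algorithms and Sharp Asymptotics," IEEE Trans. Information Theory, Vol. 62, 2016.

[14] Rockafellar, R. T., "Augmented Lagrange Multiplier Functions and Duality in Nonconvex Programming," SIAM J. Control, Vol. 12, 1974.

[15] Shor, N. Z., *Nondifferentiable Optimization and Polynomial Problems*, Kluwer, Dordrecht, 1998.

[16] Tseng, P. and D. P. Bertsekas, "On the Convergence of the Exponential Multiplier Method for Convex Programming," Mathematical Programming, Vol. 60, 1993.
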